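# The decomposition of a two-level Markov decision process with coupled actions: exact solutions and a sharp second-order bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a two-level Markov decision process (MDP), all states with the same upper-level state, or mode, share one upper-level action. Wan and Cao (2006) decomposed such a process when mode sojourn times are uncontrollable and a mode change erases the lower-level state. We drop both conditions, keeping their irreducibility assumptions, deterministic stationary policies and average reward criterion. Lower-level MDPs confined to single modes, together with one upper-level MDP, give a policy that loses at most $\beta\theta^2$ times the range of the reward. Here $\beta\le1$ measures the memory of a mode change and $\theta\le 1$ the memory of a sojourn. The policy is optimal if $\beta=0$, even with controllable sojourn times, and its loss is of second order when modes change slowly. For every rational $\theta\in(0,1)$, with $\beta$ unrestricted, no polynomial-time algorithm guarantees a smaller constant multiple of $\theta^2$ unless P = NP. We also give a mode-by-mode condition for exact decomposition. It contains both theorems of Wan and Cao, and reduces their $M(M-1)+1$ MDPs for $M$ modes to $M+1$.

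*Keywords:* Time aggregation; Markov decision processes; Two-level systems; Coupled decisions; Performance potentials; Hardness of approximation

## 1. Introduction

The state of a two-level Markov decision process (MDP) consists of a *mode* and a *setting* within that mode. The upper level sees the mode and controls its changes. The lower level sees the whole state and controls the setting. Since one upper-level action has to serve all settings of a mode, the actions at different states are coupled, and dynamic programming does not apply directly.

Hierarchical MDPs are often treated by separating time scales. Chang, Fard, Marcus, and Shayman (2003) place a fixed number of fast steps between slow decisions. Wang and Jiang (2023) freeze the slow state for a number of steps and bound the resulting loss. For singularly perturbed MDPs, the limit control problem gives policies that become optimal as the scales separate (Abbad, Filar, & Bielecki, 1992), and finer optimality can be reached by asymptotic linear programming (Altman, Avrachenkov, & Filar, 1999). These models do not have the coupling considered here.

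The coupling makes the upper-level policy a memoryless policy under partial observation. Such policies are in general hard to optimize (Littman, 1994) and to approximate (Lusena, Goldsmith, & Mundhenk, 2001). Those results do not determine the accuracy attainable when the hidden setting is forgotten at a given rate.

The closest work is Wan and Cao (2006), which introduced our model and solved it by time aggregation (Cao, Ren, Bhatnagar, Fu, & Marcus, 2002). It needs two conditions. First, the upper level cannot influence the sojourn time of any mode. Second, the entry distributions available after a mode change do not depend on the old setting. With $M$ modes, the problem then splits into at most $M(M-1)+1$ MDPs, and into $M+1$ if the entry distributions do not depend on the old mode either. To our knowledge, these are still the most general exact decompositions of this model, and no decomposition with a performance guarantee has been given when the conditions fail.

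Our contributions, all for irreducible models and deterministic stationary policies, are the following. First, we give a decomposition that needs neither condition and bound its loss, to second order in the rate of mode changes. Second, we show that it is exact whenever each mode has one of two structural properties. This removes the sojourn time condition from the $(M+1)$-MDP theorem, at the price of one lower-level MDP for each available mean sojourn time, and it reduces the count in the other theorem to $M+1$. Third, we prove that the worst-case second-order bound is the best possible in polynomial time, including its constant, unless P = NP. Finally, we characterize the models in which the coupling costs nothing for every reward.

Several tools are borrowed. Treating a restarted subprocess as one upper-level stage goes back to Kristensen (1988). Bounding the average reward by the residual of a trial potential is classical (Odoni, 1969), and our upper-level reward is a potential-based correction in the sense of Ng, Harada, and Russell (1999). The hardness proof uses Label Cover and the expansion of point–line incidences (see Alon, 1986), the latter as a randomness extractor in the spirit of Impagliazzo, Levin, and Luby (1989).

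## 2. The two-level MDP

There are modes $1,\dots,M$, and mode $i$ has settings $1,\dots,N_i$. In mode $i$ the upper level takes an action $a$ from a finite set $\mathcal A_i$, and the next mode is $m$ with probability $r^a_{im}$. Write $\zeta_i^a=r^a_{ii}$. A pair $(i,m)$, with $m=i$ allowed, is *admissible* if $r^a_{im}>0$ for some $a$. All sums and extrema over pairs are taken over admissible pairs.

For each admissible pair $(i,m)$ and setting $j$ of $i$, there is a finite nonempty set $\mathcal Q_{im}(j)$ of probability row vectors on the settings of $m$. The lower level selects one of them, and the next setting is drawn from it. The reward per period in state $(i,j)$ is $f_i(j)$.

A *policy* $\mathcal L=(u,\ell)$ consists of an action $u(i)\in\mathcal A_i$ for each mode and a vector $\ell(i,j,m)\in\mathcal Q_{im}(j)$ for each triple. The modes form a Markov chain with matrix $R^u=[r^{u(i)}_{im}]$. We assume that some mode has two actions with different transition probabilities, since otherwise the problem is an ordinary MDP. The next three assumptions hold throughout.

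**Assumption 2.1.** Every $R^u$ is irreducible, and every $\zeta_i^a$ is positive.

**Assumption 2.2.** The lower level acts after the next mode is realized, so its choices for different $m$ are unrestricted by one another.

**Assumption 2.3.** For each $i$, every matrix whose $j$th row belongs to $\mathcal Q_{ii}(j)$ for all $j$ is irreducible.

Every policy then gives an irreducible chain. Let $\eta(\mathcal L)$ be its long-run average reward and $\eta^*=\max_{\mathcal L}\eta(\mathcal L)$. The *loss* of $\mathcal L$ is $\eta^*-\eta(\mathcal L)$.

The following are Assumptions 2.4, 2.5 and 2.7 of Wan and Cao (2006). We use them only where stated.

**Assumption 2.4.** For each $i$, $\zeta_i^a$ does not depend on $a$.

**Assumption 2.5.** For $i\ne m$, $\mathcal Q_{im}(j)$ depends only on $m$.

**Assumption 2.6.** For $i\ne m$, $\mathcal Q_{im}(j)$ depends only on $i$ and $m$.

Their Theorem 2.6 gives $M+1$ MDPs under Assumptions 2.4 and 2.5. Their Theorem 2.8 gives at most $M(M-1)+1$ under Assumptions 2.4 and 2.6.

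We now measure how far a model is from these conditions. Let $e$ be a column of ones and $\operatorname{sp}(x)=\max_jx(j)-\min_jx(j)$. For a map $\Phi$, let $\operatorname{Lip}\Phi$ be the least $c\ge0$ such that $\operatorname{sp}(\Phi x-\Phi y)\le c\operatorname{sp}(x-y)$ for all $x,y$. Define

$$
(T_{im}x)(j)=\max_{q\in\mathcal Q_{im}(j)}qx,\qquad \delta_{im}=\operatorname{Lip}T_{im}.
$$

The map $T_{im}$ is monotone, commutes with the addition of constants, and fixes $0$. Therefore

$$
\delta_{im}\le1,\qquad \operatorname{sp}(T_{im}x)\le\delta_{im}\operatorname{sp}(x).\tag{1}
$$

Since a support function determines a convex hull, $\delta_{im}=0$ exactly when the convex hull of $\mathcal Q_{im}(j)$ is independent of $j$.

Stack the vectors $T_{im}x$, $i\ne m$, into one vector, and let $\beta_m$ be the Lipschitz constant of this stacked map. Then $\delta_{im}\le\beta_m\le1$ for $i\ne m$. Assumption 2.5 makes every $\beta_m$ zero.

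For $0<\zeta<1$, let $G_{i,\zeta}\varphi$ be the unique solution of $x=\varphi+\zeta T_{ii}x$. It is the value of a discounted MDP on the settings of mode $i$. Put

$$
\theta_i(\zeta)=(1-\zeta)\operatorname{Lip}G_{i,\zeta}.
$$

If the lower level has no choices, this is the Dobrushin coefficient of the matrix that takes the first setting of a sojourn to the last. Finally, set

$$
\varepsilon=\max_{i,a}(1-\zeta_i^a),\qquad \theta=\max_i\theta_i(1-\varepsilon),\qquad \beta=\max_m\beta_m,\qquad \Delta=\max_i\operatorname{sp}(f_i).
$$

Let $D<\infty$ be the largest expected time to reach one setting from another under any of the matrices in Assumption 2.3, with $D=0$ if all $N_i=1$. Our main result is:

**Theorem 2.7.** *Suppose that Assumptions 2.1–2.3 hold. Then a policy $\mathcal L$ with*

$$
\eta^*-\eta(\mathcal L)\le\beta\,\theta^2\Delta
$$

*can be found by solving one upper-level MDP of $M$ states and, for each mode $i$, at most $1+|\mathcal A_i|$ discounted MDPs of $N_i$ states. Moreover, $\theta\le\min\{1,\varepsilon D\}$. If all $\zeta_i^a$ are equal, the loss is at most $\beta^2\theta^2\Delta$.*

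The decomposition is exact in more cases than $\beta=0$. Call mode $m$ *reset* if $\beta_m=0$. Call mode $i$ *insulated* if, for every $m$ including $m=i$, either $\delta_{im}=0$ or $r^a_{im}$ is independent of $a$. Thus an insulated mode controls only transitions that forget the setting.

The *memory graph* has the insulated modes as vertices, with an arc from $i$ to $m\ne i$ when $\delta_{im}>0$. Let $n_i$ be the number of distinct vectors $(r^a_{im})_{m:\,\delta_{im}>0}$ as $a$ ranges over $\mathcal A_i$.

**Theorem 2.8.** *Suppose that Assumptions 2.1–2.3 hold and that each mode is insulated or reset. Then an optimal policy can be found by solving one upper-level MDP of $M$ states, one MDP on the states of each strongly connected component of the memory graph, and $n_i$ MDPs of $N_i$ states for each mode $i$ that is not insulated. In particular:*

*(a) Under Assumptions 2.4 and 2.6, the upper-level MDP and one MDP of $N_i$ states for each mode suffice, $M+1$ in all.*

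*(b) Under Assumption 2.5, without Assumption 2.4, the upper-level MDP and at most $|\{\zeta_i^a:a\in\mathcal A_i\}|$ MDPs of $N_i$ states for each mode suffice.*

For rational data, both procedures run in polynomial time by linear programming. The next theorem shows where this stops.

**Theorem 2.9.** *(a) Fix rational numbers $0<\varepsilon_0\le\theta_0<1$ and $0<\beta_0\le1$, and a constant $0<c<1$. It is NP-hard to find a policy with loss at most $c\beta_0^2\theta_0^2$. This holds for models that satisfy Assumptions 2.1–2.4, have no lower-level choices, and have*

$$
\zeta_i^a=1-\varepsilon_0\ \text{ for all } i,a,\qquad\theta=\theta_0,\qquad\beta\le\beta_0,\qquad\Delta=1.
$$

*(b) It is NP-hard to find an optimal policy for models that satisfy Assumptions 2.1–2.3 and 2.6.*

Take $\beta_0=1$. On the models with $\theta\le\theta_0$, Theorems 2.7 and 2.9 show that the polynomial-time approximation threshold is exactly $\theta_0^2\Delta$, unless P = NP. The complexity of exact solution is also settled for every combination of the three assumptions:

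| | Assumption 2.5 | Assumption 2.6 | Neither |
|---|---|---|---|
| With Assumption 2.4 | $M+1$ MDPs (Wan & Cao) | $M+1$ MDPs | NP-hard |
| Without Assumption 2.4 | Polynomial, by Theorem 2.8(b) | NP-hard | NP-hard |

## 3. The coupling and decoupling of the two-level MDP

### 3.1. The coupling of the two-level MDP

Let $P$ and $\pi$ be the transition matrix and stationary distribution of a policy $(u,\ell)$. For any vector $g=(g_1,\dots,g_M)$ on the states,

$$
\eta(u,\ell)=\pi(f+Pg-g),\qquad (Pg)_i\le\sum_m r^{u(i)}_{im}T_{im}g_m.\tag{2}
$$

The inequality is an equality if $\ell$ is *greedy* for $g$, that is, if $\ell(i,j,m)$ attains $(T_{im}g_m)(j)$ for every triple.

If upper-level actions could depend on settings, we would have an ordinary MDP, which we call the *unconstrained MDP*. Its optimality equation is

$$
\eta e+g_i=f_i+\max_{a\in\mathcal A_i}\sum_m r^a_{im}T_{im}g_m,\tag{3}
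$$

with the maximum taken componentwise. If $(\eta,g)$ solves (3), then $\eta$ is its optimal average reward (Puterman, 1994, Section 8.4). The coupling arises because the maximizing action may vary with the setting. The following lemma controls how long a difference between settings persists.

**Lemma 3.1.** *The function $\theta_i(\zeta)$ is nonincreasing in $\zeta$, and*

$$
\theta_i(\zeta)\le\min\left\{\frac{1-\zeta}{1-\zeta\delta_{ii}},\ (1-\zeta)D\right\}\le1.
$$

**Proof.** Write $T=T_{ii}$, $x=G_{i,\zeta}\varphi$, $x'=G_{i,\zeta}\varphi'$, $y=x-x'$ and $\psi=\varphi-\varphi'$. From $y=\psi+\zeta(Tx-Tx')$ we get $\operatorname{sp}(y)\le\operatorname{sp}(\psi)+\zeta\delta_{ii}\operatorname{sp}(y)$. This is the first bound.

For the second, let $q$ and $q'$ attain $(Tx)(j)$ and $(Tx')(j)$. Then $q'y\le(Tx-Tx')(j)\le qy$. Hence $y=\psi+\zeta\bar Sy$ for a stochastic matrix $\bar S$ whose $j$th row lies in the convex hull of $\mathcal Q_{ii}(j)$.

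Fix a setting $j'$, and let $\tau$ be its hitting time for the chain $(Y_t)$ with matrix $\bar S$. The maximal expected hitting times $h\le D$ over the matrices of Assumption 2.3 satisfy $h(j')=0$ and $h(j)=1+(Th)(j)$ for $j\ne j'$ (Bertsekas & Tsitsiklis, 1991). Thus $h\ge e+\bar Sh$ away from $j'$, and $E_j\tau\le D$. Stopping at $\tau$ gives

$$
y(j)-y(j')=E_j\sum_{t=0}^{\tau-1}\zeta^t\big[\psi(Y_t)-(1-\zeta)y(j')\big].
$$

The number $(1-\zeta)y(j')$ is an average of entries of $\psi$. Therefore $\operatorname{sp}(y)\le D\operatorname{sp}(\psi)$.

For monotonicity, let $\zeta'\le\zeta$ and $\theta'=\theta_i(\zeta')\le1$. We have $x=G_{i,\zeta'}(\varphi+(\zeta-\zeta')Tx)$, and likewise for $x'$. Hence

$$
(1-\zeta')\operatorname{sp}(y)\le\theta'\operatorname{sp}(\psi)+(\zeta-\zeta')\operatorname{sp}(y),
$$

which is $(1-\zeta)\operatorname{sp}(y)\le\theta'\operatorname{sp}(\psi)$. ∎

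### 3.2. The decoupling of the two-level MDP

A *reference matrix* is a nonnegative $M\times M$ matrix $B=[b_{im}]$ that vanishes on inadmissible pairs, has row sums at most one, and has spectral radius less than one. Its *reference potential* is the solution of

$$
W_i=f_i+\sum_m b_{im}T_{im}W_m,\qquad i=1,\dots,M.\tag{4}
$$

This is the optimality equation of a transient total-reward MDP. It has a unique solution, since its right side is a contraction in the supremum norm with mode weights $(I-B)^{-1}e$.

We use two reference matrices. One is $(1-\varepsilon)I$. The other is $B^\circ$, where $b^\circ_{im}$ is the common value of the $r^a_{im}$ if $i$ is insulated and $\delta_{im}>0$, and is zero otherwise.

To check that $B^\circ$ qualifies, note that $B^\circ\le R^u$ for every $u$. Equality for one $u$ would force equality for all $u$, which we have excluded. Since $R^u$ is irreducible, the Perron–Frobenius theorem shows that $B^\circ$ has spectral radius less than one. By construction,

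$$
(r^a_{im}-b^\circ_{im})\,\delta_{im}=0\quad\text{for all }a\text{ and }m,\text{ if }i\text{ is insulated}.\tag{5}
$$

Insulation is exactly the condition under which the coupling disappears.

**Proposition 3.2.** *The optimal average reward of the unconstrained MDP equals $\eta^*$ for every reward $f$ if and only if every mode is insulated.*

**Proof.** Suppose that every mode is insulated, and let $W$ correspond to $B^\circ$. By (1) and (5),

$$
\sum_m(r^a_{im}-b^\circ_{im})T_{im}W_m=\gamma_i^ae
$$

for scalars $\gamma_i^a$. By Assumption 2.1, the $M$-state optimality equation $\eta+h_i=\max_a\{\gamma_i^a+\sum_mr^a_{im}h_m\}$ has a solution. For $g_i=W_i+h_ie$ we obtain

$$
f_i+\sum_mr^a_{im}T_{im}g_m=W_i+\Big(\gamma_i^a+\sum_mr^a_{im}h_m\Big)e.
$$

Thus $(\eta,g)$ solves (3), and one action attains the maximum at all settings of a mode. These actions and a greedy $\ell$ give a policy with reward $\eta$, by (2).

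Conversely, suppose that mode $i$ is not insulated. Then, for some $k$, $\delta_{ik}>0$ and $r^a_{ik}$ varies with $a$. Consider the polytope spanned by the rows $(r^a_{im})_m$. Its vertices are connected by its edges, so some edge has endpoints $r,r'$ with $r_k>r'_k$. Choose $y\in\mathbb R^M$ such that $z\mapsto zy$ is maximized over the polytope exactly on that edge.

Since $\delta_{ik}>0$, some $T_{ik}x$ is nonconstant. After adding a constant to $x$, there are settings $j,j'$ with $(T_{ik}x)(j)>0>(T_{ik}x)(j')$. Put $g_k=y_ke+tx$ with $t>0$, and $g_m=y_me$ for $m\ne k$. Then

$$
\sum_mr^a_{im}T_{im}g_m=\Big(\sum_mr^a_{im}y_m\Big)e+t\,r^a_{ik}T_{ik}x.
$$

For small $t$, the only maximizing row at $j$ is $r$, and the only one at $j'$ is $r'$.

Define $f$ so that $(0,g)$ solves (3). The unconstrained optimum is then zero. Every policy has $f+Pg-g\le0$, with strict inequality at $(i,j)$ or $(i,j')$. Since $\pi$ is positive, (2) gives $\eta^*<0$. ∎

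A model with controllable sojourn times is typically not insulated. Theorem 2.8(b) therefore solves problems in which the coupling does restrict the optimum.

## 4. The decomposition of two-level MDPs

Fix a reference matrix $B$ and its potential $W$.

### 4.1. The lower-level problem

For each mode $m$ and action $a\in\mathcal A_m$, let $V_m^a$ solve

$$
V_m^a=f_m+\zeta_m^aT_{mm}V_m^a+\sum_{k\ne m}r^a_{mk}T_{mk}W_k.\tag{6}
$$

This is a discounted MDP of $N_m$ states. It maximizes the reward of one sojourn in $m$ under action $a$, plus the value of $W$ at the state entered next.

**Lemma 4.1.** *For all $m$ and $a$,*

$$
(1-\zeta_m^a)\operatorname{sp}(V_m^a-W_m)\le\theta_m(\zeta_m^a)\sum_k|r^a_{mk}-b_{mk}|\,\delta_{mk}\operatorname{sp}(W_k).
$$

**Proof.** Let $\zeta=\zeta_m^a$. By (6) and (4), $V_m^a=G_{m,\zeta}\varphi$ and $W_m=G_{m,\zeta}\varphi'$, where

$$
\varphi=f_m+\sum_{k\ne m}r^a_{mk}T_{mk}W_k,\qquad
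\varphi'=f_m+\sum_kb_{mk}T_{mk}W_k-\zeta T_{mm}W_m.
$$

Their difference is $\sum_k(r^a_{mk}-b_{mk})T_{mk}W_k$. Apply (1) and the definition of $\theta_m$. ∎

Many instances of (6) need not be solved. Suppose that substituting a vector $x$ for $V_m^a$ on the right of (6) returns $x+\gamma e$ for a scalar $\gamma$. Then

$$
V_m^a=x+\frac{\gamma}{1-\zeta_m^a}\,e.\tag{7}
$$

By (1), this applies to $x=W_m$ if $(r^a_{mk}-b_{mk})\delta_{mk}=0$ for all $k$. It applies to $x=V_m^{a'}$ if $(r^a_{mk}-r^{a'}_{mk})\delta_{mk}=0$ for all $k$.

### 4.2. The upper-level problem

Let $c_m^a$ and $\bar c_m^a$ be the minimum and maximum of

$$
(T_{im}V_m^a-T_{im}W_m)(j)
$$

over all $i\ne m$ and all settings $j$ of $i$. These numbers bracket the aggregated reward of a sojourn, corrected by $W$ at both ends. By the definition of $\beta_m$,

$$
\bar c_m^a-c_m^a\le\beta_m\operatorname{sp}(V_m^a-W_m).\tag{8}
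$$

The *upper-level MDP* has the modes as states, transition probabilities $r^a_{mk}$, and reward

$$
F(m,a)=(1-\zeta_m^a)c_m^a.
$$

It is an ordinary average-reward MDP. With $\rho^u$ the stationary distribution of $R^u$, its reward under $u$ is $\hat\eta(u)=\sum_m\rho^u_mF(m,u(m))$. Put

$$
\Gamma=\max_{m,a}\,(1-\zeta_m^a)(\bar c_m^a-c_m^a),
$$

and let $\ell_u$ be greedy for $(V_m^{u(m)})_m$.

**Proposition 4.2.** *For every policy $(u,\ell)$,*

$$
\eta(u,\ell)\le\hat\eta(u)+\Gamma\qquad\text{and}\qquad\eta(u,\ell_u)\ge\hat\eta(u).
$$

**Proof.** Let $g_m=V_m^{u(m)}$, and abbreviate $r_{im}=r_{im}^{u(i)}$. By (2) and (6),

$$
(f+Pg-g)_i\le\sum_{m\ne i}r_{im}\,(T_{im}g_m-T_{im}W_m),\tag{9}
$$

with equality for $\ell=\ell_u$. Each entry of $T_{im}g_m-T_{im}W_m$ lies between $c_m^{u(m)}$ and $\bar c_m^{u(m)}$.

The mode marginal of $\pi$ is $\rho^u$, whatever $\ell$ is. Also, the flow into a mode equals the flow out of it:

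$$
\sum_{i\ne m}\rho^u_ir_{im}=\rho^u_m\big(1-\zeta_m^{u(m)}\big).
$$

Averaging (9) with respect to $\pi$ therefore gives

$$
\eta(u,\ell)\le\sum_m\rho^u_m\big(1-\zeta_m^{u(m)}\big)\bar c_m^{u(m)}\le\hat\eta(u)+\Gamma.
$$

For $\ell_u$, use the equality in (9) and the lower bounds $c_m^{u(m)}$. ∎

The balance equation is what handles controllable sojourn times. The value of entering $m$ depends on the action at $m$, so it cannot be treated as a reward of the mode being left. The balance equation transfers it to $m$ itself.

### 4.3. The combined algorithm for the two-level model

**Algorithm 1** (*Decomposition with reference matrix $B$*).

1. Solve (4) for $W$.
2. For every $m$ and $a$, find $V_m^a$ from (6), using (7) where it applies.
3. Find an optimal policy $\hat u$ of the upper-level MDP.
4. Return $\mathcal L=(\hat u,\ell_{\hat u})$.

By Proposition 4.2, $\hat\eta(\hat u)\le\eta(\mathcal L)\le\eta^*\le\hat\eta(\hat u)+\Gamma$. So $\Gamma$ is a bound on the loss that the algorithm can compute. Combining it with (8) and Lemma 4.1 gives

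$$
\eta^*-\eta(\mathcal L)\le\Gamma\le\max_{m,a}\ \beta_m\,\theta_m(\zeta_m^a)\sum_k|r^a_{mk}-b_{mk}|\,\delta_{mk}\operatorname{sp}(W_k).\tag{10}
$$

**Proof of Theorem 2.7.** Take $B=(1-\varepsilon)I$. Step 1 consists of the $M$ discounted MDPs $W_k=G_{k,1-\varepsilon}f_k$, and Step 2 of at most $|\mathcal A_m|$ MDPs for mode $m$.

Since $G_{k,1-\varepsilon}0=0$, we have $\operatorname{sp}(W_k)\le\theta\Delta/\varepsilon$. Since $\zeta_m^a\ge1-\varepsilon$, Lemma 3.1 gives $\theta_m(\zeta_m^a)\le\theta$. Also $r^a_{mk}\ge b_{mk}$ for all $k$, so $\sum_k|r^a_{mk}-b_{mk}|=\varepsilon$. Substitution in (10), with $\delta_{mk}\le1$, bounds the loss by $\beta\theta^2\Delta$.

If all $\zeta_m^a$ are equal, the term $k=m$ vanishes, and every other term has $\delta_{mk}\le\beta$. The bound becomes $\beta^2\theta^2\Delta$. The inequality $\theta\le\min\{1,\varepsilon D\}$ follows from Lemma 3.1. ∎

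**Proof of Theorem 2.8.** Take $B=B^\circ$. For an insulated mode the sum in (10) vanishes by (5), and for a reset mode $\beta_m=0$. The policy is therefore optimal.

It remains to count the MDPs. A mode that is not insulated has a zero row in $B^\circ$, so $W_i=f_i$. If $b^\circ_{im}>0$ with $m\ne i$, then $\beta_m\ge\delta_{im}>0$. Thus $m$ is insulated, and $(i,m)$ is an arc of the memory graph. Equation (4) can consequently be solved one strongly connected component at a time, in reverse topological order. In Step 2, (7) leaves no MDP for an insulated mode and $n_i$ MDPs for any other mode.

In case (a), all modes are insulated and the memory graph has no arcs. In case (b), all modes are reset and $\delta_{im}=0$ for $i\ne m$. The graph again has no arcs, and $n_i$ is at most the number of distinct values of $\zeta_i^a$. ∎

### 4.4. A numerical example

Take two modes, each with settings $+$ and $-$. Let $\sigma=(1,-1)^{\mathrm T}$, $f_1=\sigma$ and $f_2=\sigma-0.1e$. Within either mode, the setting is kept with probability $3/4$ and reversed otherwise. A change from mode 1 to mode 2 keeps the setting, while a change from 2 to 1 always enters setting $+$. Mode 1 is left with probability $0.2$ under action I and $0.1$ under action II. Mode 2 is left with probability $0.1$.

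Assumptions 2.4, 2.5 and 2.6 all fail. However, mode 1 is reset and mode 2 is insulated, so Theorem 2.8 applies. We find $W_1=\sigma$, $W_2=\frac{20}{11}\sigma-e$ and $V_2=W_2+e$, so the upper-level reward of mode 2 is $1/10$. For mode 1:

| Action | $V_1^a$ | $F(1,a)$ | $\rho^u$ | Average reward |
|---|---|---|---|---|
| I | $\frac{25}{11}\sigma-e$ | $3/55$ | $(1/3,\,2/3)$ | $14/165\approx0.0848$ |
| II | $\frac{260}{121}\sigma-e$ | $9/605$ | $(1/2,\,1/2)$ | $139/2420\approx0.0574$ |

Action I is optimal. A rule that uses only the steady-state rewards of the modes, $0$ and $-0.1$, selects II. If $0.1$ and $0.2$ are replaced throughout by $t$ and $2t$, the two actions earn $2t/3+O(t^2)$ and $t/2+O(t^2)$. That rule thus has a loss of first order.

## 5. The limits of decomposition

### 5.1. The sharpness of the second-order bound

We use the following form of the hardness of Label Cover (Arora, Lund, Motwani, Sudan, & Szegedy, 1998; Raz, 1998).

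**Lemma 5.1.** *For every $s>0$ there is an integer $K$ for which the following problem is NP-hard. The input is a bipartite graph without isolated vertices and, for each edge, a set of allowed pairs of labels from $\{0,\dots,K-1\}$. The task is to distinguish the case in which some labeling of the vertices satisfies every edge from the case in which every labeling satisfies at most a fraction $s$ of the edges.*

The modes will follow a random walk on the graph, and the upper-level actions will be labels. An action affects the process only through the next mode, so two consecutive modes must determine the label used. The next mode alone, however, should reveal almost nothing about it, since the next action could otherwise adapt to that label. Lines over a finite field provide both properties.

Let $p$ be a prime and $Z=\mathbb F_p^2$. For $z=(x,y)$ and $z'=(x',y')$, define

$$
\lambda(z,z')=y'-xx'-y.
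$$

For $a\in\mathbb F_p$, let $H_a(z,z')=1/p$ if $\lambda(z,z')=a$, and $H_a(z,z')=0$ otherwise. The matrix $H_a$ is doubly stochastic. Let $\bar\mu$ be the uniform distribution on $Z$, so that $\|\bar\mu\|_2=1/p$.

**Lemma 5.2.** *Every row vector $\xi$ on $Z$ satisfies $\|\xi H_a-(\xi e)\bar\mu\|_2\le p^{-1/2}\|\xi\|_2$.*

**Proof.** Each row of $H_a$ is uniform on a line. The lines of two distinct points are disjoint if the points have the same first coordinate, and meet once otherwise. Hence $p^2H_aH_a^{\mathrm T}=pI+J-J'$, where $J$ is the all-ones matrix and $J'$ indicates equality of first coordinates. Since $J'$ is positive semidefinite, $\|\xi H_a\|_2^2\le\|\xi\|_2^2/p$ whenever $\xi e=0$. Apply this to the orthogonal projection $\xi-(\xi e)\bar\mu$. ∎

**Proof of Theorem 2.9(a).** Choose a rational $s>0$ with $7s<1-c$. Take $K$ from Lemma 5.1 and a prime $p\ge K/s^2$, and regard labels as elements of $\mathbb F_p$. These are constants. Fix a Label Cover instance with edge set $\mathcal E$.

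*The modes.* The modes are the pairs $(v,z)$, with $v$ a vertex and $z\in Z$. The actions are the labels. In each period the mode changes with probability $\varepsilon_0$. Under action $a$, a change from $(v,z)$ to $(v',z')$ is of one of two kinds.

- With probability $1-s$ it is *regular*. Then $v'$ is a uniform neighbor of $v$, and $z'$ is drawn independently from $H_a(z,\cdot)$.
- With probability $s$ it is a *restart*. Then $v'$ is drawn from the opposite side with probability proportional to its degree, and $z'$ is drawn independently from $\bar\mu$.

Restarts make the chain irreducible for every $u$. The vertex component is a Markov chain that does not depend on $u$, with stationary probabilities $\deg(v)/(2|\mathcal E|)$.

For three modes $(v,z),(v',z'),(v'',z'')$, let $w=1$ if $vv'$ is an edge that is satisfied by giving $v$ the label $\lambda(z,z')$ and $v'$ the label $\lambda(z',z'')$. Otherwise let $w=0$. Let $I_0,I_1,I_2$ be successive states of the stationary chain of mode changes, and put

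$$
\omega(u)=E\,w(I_0,I_1,I_2).
$$

*The satisfiable case.* Let $u(v,z)$ be the label of $v$ in a satisfying labeling. Then $w=1$ whenever both changes are regular, so

$$
\omega(u)\ge1-2s.\tag{11}
$$

*The other case.* Fix any $u$. Let $\mu_v$ be the stationary conditional distribution of $z$ given $v$. Let $\xi_{v,a}$ be its restriction to $\{z:u(v,z)=a\}$. These restrictions have disjoint supports, so Lemma 5.2 and the Cauchy–Schwarz inequality give

$$
\sum_a\|\xi_{v,a}H_a-(\xi_{v,a}e)\bar\mu\|_2\le\sqrt{K/p}\,\|\mu_v\|_2\le s\|\mu_v\|_2.\tag{12}
$$

By stationarity, each $\mu_{v'}$ is a convex combination of $\bar\mu$ and the vectors $\sum_a\xi_{v,a}H_a$. Therefore

$$
\max_v\|\mu_v\|_2\le1/p+s\max_v\|\mu_v\|_2,
$$

and $\|\mu_v\|_2\le2/p$ for all $v$. Since $\|\cdot\|_1\le p\|\cdot\|_2$ on $Z$, (12) yields

$$
\sum_a\|\xi_{v,a}H_a-(\xi_{v,a}e)\bar\mu\|_1\le2s.\tag{13}
$$

Condition on the first change being regular and going from $v$ to $v'$. The joint probability of $u(I_0)=a$ and of the new point being $z'$ is $(\xi_{v,a}H_a)(z')$. By (13), this distribution is within total variation distance $s$ of the product distribution $(\xi_{v,a}e)\bar\mu(z')$.

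Under the product distribution, the labels $u(I_0)$ and $u(I_1)=u(v',z')$ are independent. The distribution of the first depends only on $v$, and that of the second only on $v'$. Given the side containing $v$, the edge $vv'$ is uniform on $\mathcal E$. The probability that the two labels satisfy it is therefore the expected fraction of edges satisfied by a random labeling, which is at most $s$.

Under the true distribution, this probability is at most $2s$. If both changes are regular, the labels used to define $w$ are $u(I_0)$ and $u(I_1)$. Allowing $2s$ for a restart, we obtain

$$
\omega(u)\le4s.\tag{14}
$$

*The settings.* A setting is a pair $(h,\chi)$, where $h$ is a mode or the symbol $0$, and $\chi\in\{0,1\}$ is the reward. Extend $w$ by $w(0,\cdot,\cdot)=0$. Let $\nu$ be a positive rational distribution on the settings, uniform away from $(0,0)$, with $\nu(0,0)=1-s\beta_0^2\theta_0^2$. Put

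$$
d=\frac{1-\varepsilon_0/\theta_0}{1-\varepsilon_0}\in[0,1).
$$

If the mode stays, the setting is *kept* with probability $d$, and is otherwise redrawn from $\nu$. Suppose the mode changes from $i$ to $m$ while the setting is $(h,\chi)$. With probability $\beta_0$ the change is *recorded*, and the setting becomes $(i,w(h,i,m))$. Otherwise the setting is redrawn from $\nu$.

The model has polynomial size, has no lower-level choices, and satisfies Assumptions 2.1–2.4. We have $\Delta=1$ and $\beta\le\beta_0$. The within-mode matrix is $dI+(1-d)e\nu$, so

$$
\theta=\frac{\varepsilon_0}{1-(1-\varepsilon_0)d}=\theta_0.
$$

*The reward.* Start the chain of mode changes in its stationary distribution. The types of the steps (keep, redraw while staying, record, redraw while changing) are i.i.d. and independent of that chain. A step that is not a keep is a record with probability $\beta_0\theta_0$.

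At a large time, consider the last two steps that were not keeps. With limiting probability $\beta_0^2\theta_0^2$ both are records. The current reward is then $w$ evaluated at the last three modes visited, and has conditional mean $\omega(u)$. In the remaining cases the reward is zero unless the most recent draw from $\nu$ differed from $(0,0)$. Hence

$$
\beta_0^2\theta_0^2\,\omega(u)\le\eta(u)\le\beta_0^2\theta_0^2\,(\omega(u)+s).
$$

By (11), in the satisfiable case a policy with loss at most $c\beta_0^2\theta_0^2$ earns at least

$$
(1-2s-c)\beta_0^2\theta_0^2>5s\beta_0^2\theta_0^2.
$$

By (14), in the other case every policy earns at most $5s\beta_0^2\theta_0^2$. The reward of a given policy is computable in polynomial time, so finding such a policy distinguishes the two cases. ∎

### 5.2. Entry distributions that depend on the old mode

**Proof of Theorem 2.9(b).** We reduce from monotone satisfiability, in which each clause has only positive or only negative literals. This problem is NP-complete (Gold, 1978). Create one mode for each variable, one for each clause, and an auxiliary mode $o$.

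A variable mode has settings $+1$ and $-1$, and its reward equals its setting. While the mode stays, the setting is kept with probability $3/4$ and reversed otherwise. The action *true* has $\zeta=2/3$, and *false* has $\zeta=1/2$. A sojourn begun at $\pm1$ has expected reward $\pm1/(1-\zeta/2)$, which is $\pm3/2$ under *true* and $\pm4/3$ under *false*. The next mode is uniform among the clause modes and $o$.

The other modes have one setting and $\zeta=1/2$. A clause mode chooses one of its variables as the next mode.

- A positive clause earns $-3/4$ per period and enters its variable at $+1$.
- A negative clause earns $2/3$ per period and enters its variable at $-1$.
- Mode $o$ earns zero and enters a uniform variable at a uniform setting.

Assumptions 2.1–2.3 and 2.6 hold.

Split the process into i.i.d. cycles, each consisting of a sojourn in a clause mode or $o$ and the following sojourn in a variable mode. A cycle through $o$ has expected reward zero. A cycle through a clause has expected reward zero if the chosen literal is true, and $-1/6$ otherwise. Every clause starts a cycle with positive probability. By the renewal reward theorem, $\eta^*=0$ if the formula is satisfiable, and $\eta^*<0$ if it is not. ∎

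## 6. Conclusion

An irreducible two-level MDP can be decomposed without restricting its sojourn times or its entry distributions, at a loss of at most $\beta\theta^2\Delta$. If every mode is insulated or reset, a suitable reference potential makes the decomposition exact. With $\beta$ unrestricted, the bound $\theta^2\Delta$ cannot be lowered by any constant factor in polynomial time unless P = NP. The same is true of $\beta^2\theta^2\Delta$ when all sojourn times have a common distribution.

For a given $0<\beta<1$ and controllable sojourn times, our results place the threshold between $\beta^2\theta^2\Delta$ and $\beta\theta^2\Delta$ but do not determine it. The loss bounds compare with deterministic stationary policies, as in Wan and Cao (2006). Randomized and history-dependent upper-level policies remain to be studied.
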